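# Sharp Tradeoff Between the Number and Length of Trajectories for Learning Mixtures of Many Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $K$ linear systems can be learned from $N$ unlabeled input-output trajectories of length $T$, when the systems are neither separated nor linearly independent. Suppose that the mixture weights are comparable, and that the impulse responses have at most unit energy and squared peak gain at most $Q$. For every $N$ between a polynomial in the problem size and an exponential in $K$, the minimax error is of order

$$\frac{\ln K}{\sqrt{\ln N\,(\ln N+T/Q)}}.$$

The upper and lower bounds agree up to universal constants, and the estimator runs in polynomial time. The rate depends on neither the number of inputs nor the memory of the systems. The main tool is a randomized frequency-domain estimator of high-order moments that avoids subsampling the trajectory at the memory length.

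## 1. Introduction

When each source of time series data supplies only a short record, its dynamics must be learned with help from other sources. A mixture of linear dynamical systems is the simplest model of this situation. Its basic quantitative question is how many additional records make up for shorter ones.

Rui and Dahleh (2024) address this question with a tensor estimator. Their bounds depend on the data through the product $NT$, so number and length are interchangeable. The bounds require robustly linearly independent impulse responses. Stability works against this assumption: with $m$ inputs, the relevant singular value is always exponentially small in $K/m$ (Remark 2.1). The tradeoff for a population of many systems is therefore left open.

In this paper we determine that tradeoff with no assumption on the relative position of the systems. For long trajectories the relevant quantity is $T\ln N$, in place of $NT$. For short ones the length does not matter at all. The dynamics enter the rate only through the peak gain. A polynomial-time estimator is optimal in both regimes, so there is no gap between statistical and computational rates.

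Section 2 gives the model and Section 3 the estimator. Section 4 states and interprets the main result, Theorem 4.1. The proofs are in the Appendix.

### 1.1 Related Work

**Mixtures of linear dynamical systems.** Bakshi et al. (2023) and Rui and Dahleh (2024) assume linear independence. Chen and Poor (2022) and Rui and Dahleh (2025) assume separation and trajectories long enough to cluster. Our estimator for short trajectories is the moment estimator of Rui and Dahleh (2024), taken to order about $\ln N$.

**Mixtures of linear regressions.** For regression data in batches, Kong et al. (2020a) use some batches of size about $\sqrt K$. Kong et al. (2020b) reach smaller powers of $K$ by sum-of-squares methods. The recursive compression of moment tensors in the first step of our Algorithm 2 is due to Liu and Li (2022) and Diakonikolas and Kane (2024). The latter use it for density estimation of mixed regressions and for clustering separated Gaussians. A recent preprint (arXiv:2612.50967) learns mixed regressions in polynomial time, also by rounds of covering and pruning with compressed moments. These last three works have one observation per label. To our knowledge, a rate that is sharp jointly in $K$, $N$ and $T$ was unknown even for static regression.

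**Rates for mixing distributions.** Heinrich and Kahn (2018) and Wei and Nguyen (2022) treat a fixed number of components. Regev and Vijayaraghavan (2017) find the separation at which Gaussian mixtures have polynomial sample complexity. The closest rate to ours in form is $\max\{1/T,1/\sqrt{T\ln N}\}$, for one-dimensional binomial mixtures in Wasserstein distance (Vinayak et al., 2019). Our lower bound uses Chebyshev moment matching, as in Wu and Yang (2019).

## 2. Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $A'$ for the transpose. The pairing $\langle a,b\rangle$ is bilinear, with no complex conjugation. For $x\in\mathbb R^d$, let $\tilde x=(1,x)$.

A standard complex Gaussian vector has independent $\mathcal N(0,I/2)$ real and imaginary parts. A real vector $X$ has variance proxy $\sigma^2$ if $\mathbb E e^{\langle a,X\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. For a complex vector this refers to its real and imaginary parts jointly. The constants $C,C_i,c_i$, and those hidden in $O(\cdot)$, are positive and universal unless stated otherwise. Running times count real arithmetic operations, random draws and symmetric eigendecompositions.

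### 2.2 Model

**Mixture model.** A system with impulse response $g=(g(1),g(2),\dots)$, where $g(j)\in\mathbb R^m$, produces

$$y_t=\sum_{j=1}^t\langle g(j),u_{t-j}+w_{t-j}\rangle+z_t,\qquad t=1,\dots,T.$$

We observe $N$ i.i.d. trajectories $(u_{t-1},y_t)_{t\le T}$. Each comes from a system $g_k$, where the hidden index $k$ has probability $p_k$.

**Objective.** We estimate the set $\{g_k\}$ in the Hausdorff distance $d_H$. Error at most $\varepsilon$ means that every system is within $\varepsilon$ of an estimate, and every estimate is within $\varepsilon$ of a system. We do not estimate individual weights, since nearly equal systems can exchange mass undetectably.

### 2.3 Assumptions

**Dynamics and distributions.** The inputs are $\mathcal N(0,I_m)$. The noises $w_t,z_t$ have unknown laws with variance proxy at most $2$. All these variables are independent of each other and of $k$.

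Write $\check g(\omega)=\sum_jg(j)e^{-\mathrm i\omega j}$. The systems lie in the class

$$\mathcal G(L,Q)=\Big\{g:\ g(j)=0\text{ for }j>L,\quad \|g\|\le1,\quad \sup_\omega\|\check g(\omega)\|^2\le Q\Big\}\subset\mathbb R^d,$$

where $d=Lm$ and $1\le Q\le L$. For $Q=L$ the last constraint is automatic. Corollary 4.2 treats infinite responses.

**Mixture.** Every weight is at least a known $p\le1/4$. There are thus at most $K=\lfloor1/p\rfloor$ components. We put $\kappa=\lceil\ln(2/p)\rceil$.

**Remark 2.1.** Rui and Dahleh (2024) assume $\|g_k(t)\|\le C_\rho\rho^t$. Their sample size grows as an inverse power of the $K$-th singular value of $M_2=\sum_{k\le K}p_kg_kg_k'$. The first $\lceil K/m\rceil-1$ lags span fewer than $K$ dimensions, so the Courant–Fischer theorem gives

$$\sigma_K(M_2)\le C_\rho^2\rho^{2\lceil K/m\rceil}/(1-\rho^2).$$

## 3. Method

The estimator maintains a list of centers that covers the systems. Half of each trajectory selects a center. The other half estimates moments of the mixture around that center, and a decoder turns these moments into a finer list. The moments have order at most $M=2J+2$, where $J$ is a small multiple of $\ln N$.

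### 3.1 Local Moments from Frequency Samples

**Frequency samples.** We adapt the cyclic prefix of multicarrier communication (Peled and Ruiz, 1980). Assume $T\ge8L$, and cut the trajectory into blocks of length $2L$, starting at time $0$. Treat each pair of blocks as the real and imaginary parts of one complex block $(u_a,y_a)_{0\le a<2L}$. For $\omega\in\frac{2\pi}L\{0,\dots,L-1\}$, set

$$U=\frac1{\sqrt L}\sum_{a<L}\frac{u_a+u_{L+a}}2e^{-\mathrm i\omega a},\qquad Y=\frac1{\sqrt L}\sum_{a<L}y_{L+a}e^{-\mathrm i\omega a}.$$

This gives two halves, each with $n=L\lfloor T/(8L)\rfloor\ge T/16$ samples $(\omega_s,U_s,Y_s)$. Writing $\check x_s=\check x(\omega_s)$, we have

$$Y_s=\langle\check g_s,U_s\rangle+\zeta_s, \tag{3.1}$$

where $\zeta$ is independent of $U$ given $g$ (Lemma A.2). By Parseval's identity, $\mathcal Fx=n^{-1/2}(\check x_s)_{s\le n}$ is an isometry from $\mathbb C^d$ into $\mathbb C^{nm}$.

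Call $c\in\mathbb R^d$ *clipped* if $\|\check c_s\|^2\le Q$ for all $s$. The clipped vectors form a convex set containing $\mathcal G(L,Q)$. To *clip* a vector is to project it onto this set, which shrinks each $\check c_s$ separately. Given a list of clipped centers, we *assign* a trajectory to the center $c$ for which $\mathcal Fc$ is nearest to $n^{-1/2}(Y_s\overline U_s)_s$, computed from the first half.

**Views.** For a center $c$, use the second half to form

$$X_s=(Y_s-\langle\check c_s,U_s\rangle)\overline U_s.$$

Then $\mathbb EX_s^{\otimes r}=r!\,(\check g_s-\check c_s)^{\otimes r}$. A frequency may be observed only once, so we must reuse samples and cancel the factor $r!$.

For each $s$, draw $\xi_s\in\mathbb R^M$ independently as follows. Choose $R\in\{1,\dots,M\}$ with probability $1/(2\cdot R!)$, and $R=0$ with the remaining probability. Choose $R$ coordinates uniformly, and give them uniform signs conditioned to have product $+1$. Give these coordinates magnitude $\big(2\binom MR\big)^{1/R}$, and set the others to zero. The *views* are

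$$v_i=n^{-1/2}(\xi_{s,i}X_s)_{s\le n},\qquad i=1,\dots,M. \tag{3.2}$$

They are dependent. Nevertheless, products of distinct views are exactly unbiased, with variance comparable to that of independent views having $n/M$ samples each (Lemma A.4).

**Queries.** Let $\mu$ be a measure on the unit ball. A *query* is a real tensor $A\in(\mathbb R^{d+1})^{\otimes j}$ with $j\le M$ and $\|A\|\le1$. An answer is *valid* if it lies within $\eta=e^{-20J}$ of $\int\langle A,\tilde x^{\otimes j}\rangle\,d\mu$.

At center $c$ and radius $r$, with $\Lambda$ a large constant, we answer by the median of means of

$$\mathbb 1\{\text{assigned to }c\}\ \operatorname{Re}\Big\langle A,\bigotimes_{i\le j}\Big(1,\frac{\mathcal F^*v_i}{\Lambda r}\Big)\Big\rangle. \tag{3.3}$$

For short trajectories we use only $y_L$. Let $U=((u_{L-1},\dots,u_0)+\mathrm iu^\circ)/\sqrt2$, with an auxiliary $u^\circ\sim\mathcal N(0,I_d)$, and let $X=\sqrt2\,y_L\overline U$. The statistic is

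$$\operatorname{Re}\sum_{I\subseteq[j]}\langle A_I,X^{\otimes|I|}\rangle/|I|!, \tag{3.4}$$

where $A_I$ is the block of $A$ that takes the constant coordinate exactly in the positions outside $I$. Every query uses fresh trajectories.

To *prune at scale $\varepsilon$* is to select points greedily, up to $K$ of them, with pairwise distances above $2\varepsilon$.

> **Algorithm 1: Mixture estimator**
>
> 1. Set $J=\lfloor\ln N/C_2\rfloor$ and $r_*=\sqrt{JQ/n}$.
> 2. If $r_*>1$, run Algorithm 2 with (3.4), prune at scale $120\kappa/J$, and return.
> 3. Otherwise set $\mathcal C=\{0\}$ and $r=1$.
> 4. For each $c\in\mathcal C$, run Algorithm 2 with (3.3), and map each returned point $x$ to $c+\Lambda rx$.
> 5. Prune the union at scale $120\Lambda\kappa r/J$, clip, and call the result $\mathcal C$.
> 6. If $r=r_*$, return $\mathcal C$. Otherwise replace $r$ by $\max(r/2,r_*)$ and go to step 4.

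### 3.2 Recovering Atoms from Moments

The decoder compresses the polynomials of degree $J$ to a space of dimension at most $K$. An eigenvalue problem in this space then acts as a denoiser, mapping a Gaussian perturbation of an atom back near the atom. We alternate perturbation and denoising at shrinking scales, in the spirit of annealed sampling (Song and Ermon, 2019).

> **Algorithm 2: Decoder**
>
> 1. Set $\phi_0=1$. For $j=1,\dots,J+1$, query the entries of
> $$\Sigma_j=\int(\phi_{j-1}(x)\otimes\tilde x)(\phi_{j-1}(x)\otimes\tilde x)'\,d\mu$$
> to obtain a symmetric $\widehat\Sigma_j$. Let $E_j$ hold its $K$ leading orthonormal eigenvectors, or all of them if there are fewer. Set $\phi_j(x)=E_j'(\phi_{j-1}(x)\otimes\tilde x)$.
> 2. Write $\phi=\phi_J$. From the blocks of $\widehat\Sigma_{J+1}$, form estimates $\widehat S,\widehat X_i,\widehat W$ of $\int\phi\phi'd\mu$, $\int x_i\phi\phi'd\mu$ and $\int\|x\|^2\phi\phi'd\mu$.
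> 3. Call $f$ *admissible* if $f'\widehat Sf=1$ and $f$ lies in the span $\mathcal E$ of the eigenvectors of $\widehat S$ with eigenvalue at least $\sqrt\eta$. If $\mathcal E=\{0\}$, return nothing. Define
> $$\hat x(f)=(f'\widehat X_if)_{i\le d},\qquad \widehat V(f)=f'\widehat Wf-\|\hat x(f)\|^2.$$
> For $a\in\mathbb R^d$, let $f_a$ maximize $\langle a,\hat x(f)\rangle-\frac12f'\widehat Wf$ over admissible $f$. This is a symmetric generalized eigenvalue problem.
> 4. Let $\ell$ be the largest odd integer with $\kappa(\ell-1)\le J$, and let $\varepsilon_0=6/\ell$. Start at $x=0$ and $\varrho=1$. While $\varrho\ge16\varepsilon_0$, draw $a\sim\mathcal N(x,t^2I)$ with $t=\varrho/(24\sqrt\kappa)$, set $x=\hat x(f_a)$, and halve $\varrho$. Keep the final $x$ if $\widehat V(f_a)\le(17\varepsilon_0)^2$.
> 5. Run step 4 independently $\lceil e^{600J}\ln(K/\delta)\rceil$ times, and return the kept points.

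## 4. Analysis

Define

$$\varepsilon_*(N,T)=\frac{\ln(1/p)}{\sqrt{\ln N\,(\ln N+T/Q)}}.$$

**Theorem 4.1.** *There are universal constants $C,c_0$ such that the following hold under the assumptions of Section 2.3, for every $T\ge8L$.*

*(a) Let $\delta\in(0,1)$ and $N\ge(mL\ln(T/\delta)/p)^C$. Algorithm 1 runs in time polynomial in $N$ and $T$. It returns a set $\mathcal C$ of at most $K$ impulse responses such that, with probability at least $1-\delta$,*

$$d_H(\mathcal C,\{g_k\})\le C\,\varepsilon_*(N,T).$$

*(b) Let $1/p\le N\le e^{c_0/p}$. For every estimator there is a mixture, with standard Gaussian noises, on which its error is at least $c_0\,\varepsilon_*(N,T)$ with probability at least $3/8$.*

The rate does not involve $L$, so infinite responses can be truncated without loss. This settles the stable class of Rui and Dahleh (2024).

**Corollary 4.2.** *Fix $C_\rho>0$ and $\rho\in(0,1)$, and let constants depend on them. Replace $\mathcal G(L,Q)$ by the infinite responses with $\|g(t)\|\le C_\rho\rho^t$. Suppose $T\ge C\ln\ln N$ and $(m\ln(3T)/p)^C\le N\le e^{c_0/p}$. Then the minimax error for the full responses, at confidence $0.9$, is of order*

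$$\frac{\ln(1/p)}{\sqrt{\ln N\,(\ln N+T)}},$$

*and it is attained in polynomial time.*

The upper bound is a product of two factors. Assignment confines the systems to balls of radius $O(\min\{1,\sqrt{JQ/T}\})$, in which moments of order $J$ cost $e^{O(J)}$ trajectories. Those moments resolve a fraction $O(\kappa/J)$ of the radius (Theorem A.1). The lower bound places two moment-matched mixtures on a line of resonant systems, whose process noise masks the change in gain.

**Interpretation of results.** Suppose that $K$ is large, $mL\ln T$ is polynomial in $K$, and $\varepsilon\ge K^{-1/2}$ is small. Solving for the number of trajectories needed for error $\varepsilon$ gives three regimes.

| Effective length $T/Q$ | Number of trajectories |
|---|---|
| below $\varepsilon^{-1}\ln K$ | $K^{\Theta(1/\varepsilon)}$ |
| between $\varepsilon^{-1}\ln K$ and $\varepsilon^{-2}\ln K$ | $\exp\Theta\big(Q\ln^2K/(\varepsilon^2T)\big)$ |
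| above $\varepsilon^{-2}\ln K$ | $K^{O(1)}$ |

Keeping every $L$-th output, as Rui and Dahleh (2024) do, leaves $T/L$ samples. This matches the effective length $T/Q$ only for maximally resonant systems. Part (b) does not conflict with a faster rate under their assumptions, because its systems are linearly dependent.

The learned list also identifies individual sources. By Lemma A.5, assigning a new trajectory to the clipped list estimates its own system within $O(\sqrt{Q\ln(K/\delta)/T})$, with probability at least $1-2\delta$. This holds even when $T$ is far below the number of parameters $Lm$.

For $Q=1$, the lower bound also holds for arbitrary designed or feedback inputs of energy at most $T$ per trajectory (Section A.4). With a single input, white noise is then an optimal experiment up to constants.

The result has limits. It concerns one output and Gaussian inputs, and its sharpness refers to noise of the same order as the input. The constants are large, so Algorithm 1 is not proposed for practical use.

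## A. Appendix

### A.1 Recovery Results for the Decoder

**Theorem A.1.** *Let $\mu$ have total mass at most one and be supported on at most $K$ points of the unit ball of $\mathbb R^d$. Let $\kappa\ge\ln(2K)$ and $J\ge\max\{200\kappa,\ln(K(d+1))\}$ be integers. Algorithm 2 makes $e^{O(J)}$ queries and uses $e^{O(J)}\ln(2/\delta)$ operations. If all answers are valid, then:*

1. *Every returned point is within $120\kappa/J$ of an atom.*
2. *With probability at least $1-\delta$, every atom of mass at least $e^{-2\kappa}$ is within $120\kappa/J$ of a returned point.*

*Proof.* The counts follow from the description. Since $J/\kappa-1<\ell\le J+1$, we have $10e^{-J}\le\varepsilon_0\le1/16$ and $18\varepsilon_0\le120\kappa/J$.

**Compression.** We have $\phi_j(x)=\Pi_j\tilde x^{\otimes j}$, where $\Pi_j=E_j'(\Pi_{j-1}\otimes I)$ has orthonormal rows. Each entry of $\Sigma_j$ is therefore a query, and $\|\widehat\Sigma_j-\Sigma_j\|_{\rm op}\le e^J\eta$. As $\Sigma_j$ has rank at most $K$, Ky Fan's maximum principle gives

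$$\operatorname{Tr}\Sigma_j-\operatorname{Tr}E_j'\Sigma_jE_j\le2Ke^J\eta.$$

Let $e_j=\int(\|\tilde x\|^{2j}-\|\phi_j(x)\|^2)\,d\mu$. Since $\|\tilde x\|^2\le2$, we get $e_j\le2e_{j-1}+2Ke^J\eta$. Hence

$$\int\|(I-\Pi_J'\Pi_J)\tilde x^{\otimes J}\|^2d\mu=e_J\le e^{3J}\eta. \tag{A.1}$$

**Returned points are near atoms.** An admissible $f$ has $\|f\|^2\le\eta^{-1/2}$. Its quadratic form in each block of $\widehat\Sigma_{J+1}$ thus has error at most $K\sqrt\eta$. In particular, $\langle f,\phi\rangle^2\mu$ has mass within $K\sqrt\eta$ of one. Let $\nu_f$ be this measure normalized. With $\eta_1=e^{-9J}\ge(d+1)K\sqrt\eta$,

$$\Big\|\hat x(f)-\int x\,d\nu_f\Big\|\le\eta_1,\qquad\Big|f'\widehat Wf-\int\|x\|^2d\nu_f\Big|\le\eta_1. \tag{A.2}$$

It follows that $\widehat V(f)$ is within $4\eta_1$ of $\int\|x-\hat x(f)\|^2d\nu_f$. For a kept point this integral is at most $(18\varepsilon_0)^2$, which proves the first claim.

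**An admissible vector concentrated at a given atom.** Fix an atom $x_*$ of mass at least $e^{-2\kappa}$, and set $s(f)^2=\int\|x-x_*\|^2d\nu_f$. We find an admissible $f_*$ with $s(f_*)\le2\varepsilon_0$.

With $\mathsf T_j$ the Chebyshev polynomials, let

$$q(y)=\frac1\ell\Big(1+2\sum_{j=1}^{(\ell-1)/2}\mathsf T_j(1-y/2)\Big),\qquad\text{so that}\qquad q(4\sin^2\vartheta)=\frac{\sin\ell\vartheta}{\ell\sin\vartheta}.$$

Put $P(x)=q(\|x-x_*\|^2)^\kappa$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Since $P(x_*)=1$, we have $\|P\|_\mu\ge e^{-\kappa}$. On the ball, $|P(x)|\le(2/(\ell\|x-x_*\|))^\kappa$. Splitting at $\|x-x_*\|=\varepsilon_0$ gives

$$\int\|x-x_*\|^2P^2d\mu\le\varepsilon_0^2\|P\|_\mu^2+\varepsilon_0^29^{-\kappa}\le2\varepsilon_0^2\|P\|_\mu^2. \tag{A.3}$$

On the atoms, $P$ is represented by a tensor of small norm. Let $O_i$ be the orthogonal projector onto the span of $(x-x_*)^{\otimes i}$, as $x$ ranges over the atoms. Then $\|O_i\|\le\sqrt K$, and at every atom

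$$\|x-x_*\|^{2i}=\langle O_i,(x-x_*)^{\otimes2i}\rangle.$$

The linear map $\tilde x\mapsto x-x_*$ has operator norm at most $\sqrt2$. For $2i\le J$, padding with the constant coordinate therefore represents this function by an order-$J$ tensor of norm at most $2^i\sqrt K$.

The roots of $q$ are positive, so the coefficients $a_i$ of $q^\kappa$ alternate in sign. Since $\mathsf T_j(2)\le4^j$, we have $\sum_i|a_i|2^i=q(-2)^\kappa\le2^J$. Hence $P(x)=\langle F,\tilde x^{\otimes J}\rangle$ on the atoms, for some $F$ with $\|F\|\le2^J\sqrt K$.

Let $f$ be the projection of $\Pi_JF$ onto $\mathcal E$. By (A.1) and the definition of $\mathcal E$,

$$\|P-\langle f,\phi\rangle\|_\mu\le\|F\|\Big(\sqrt{e_J}+\sqrt{\sqrt\eta+K\eta}\Big)\le e^{-3J}\le\frac{\varepsilon_0}{10}\|P\|_\mu.$$

Thus $f\neq0$. Rescale it to an admissible $f_*$. By (A.3) and the triangle inequality, $s(f_*)\le(\sqrt2+0.2)\varepsilon_0/0.9\le2\varepsilon_0$.

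**Denoising.** Let $\mathcal Z$ be the set of $Z\in\mathbb R^d$ such that $\|Z\|\le2\sqrt d$ and

$$|\langle Z,x-x_*\rangle|\le3\sqrt\kappa\,\|x-x_*\|\quad\text{for every atom }x.$$

Its standard Gaussian measure is at least $1-\frac14-2Ke^{-9\kappa/2}\ge\frac12$.

Take $a=x_*+tZ$ with $Z\in\mathcal Z$ and $t\le1/24$, and put $b=3t\sqrt\kappa$. By (A.2), the objective that defines $f_a$ is within $\eta_1(\|a\|+1)\le\varepsilon_0^2/4$ of

$$\int\Big(\langle a,x\rangle-\frac{\|x\|^2}2\Big)d\nu_f=\text{const}+\int t\langle Z,x-x_*\rangle\,d\nu_f-\frac{s(f)^2}2.$$

The middle term has absolute value at most $b\,s(f)$. Comparing $f_a$ with $f_*$ gives $(s(f_a)-b)^2\le(s(f_*)+b)^2+\varepsilon_0^2$. Therefore

$$s(f_a)\le6t\sqrt\kappa+3\varepsilon_0,\qquad\|\hat x(f_a)-x_*\|\le6t\sqrt\kappa+4\varepsilon_0. \tag{A.4}$$

**Search.** Suppose an iteration of step 4 begins with $\|x-x_*\|\le\varrho$. The density of $\mathcal N(x_*,t^2I)$ with respect to $\mathcal N(x,t^2I)$ has second moment at most $e^{\varrho^2/t^2}=e^{576\kappa}$. By the Cauchy–Schwarz inequality, the drawn point lies in $x_*+t\mathcal Z$ with probability at least $\frac14e^{-576\kappa}$. Both bounds in (A.4) are then at most $\varrho/4+4\varepsilon_0\le\varrho/2$.

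There are between $1$ and $\ell$ iterations, so all succeed with probability at least $e^{-578\kappa\ell}\ge e^{-600J}$. The final point is then within $16\varepsilon_0$ of $x_*$. It is kept, because $\widehat V(f_a)\le s(f_a)^2+5\eta_1\le(17\varepsilon_0)^2$. Repetition and a union bound over the atoms prove the second claim. ∎

### A.2 Proof of Theorem 4.1(a)

Let $C_1$ and $c_1$ be the constants of Lemmas A.4 and A.5. Fix $\Lambda\ge\max\{2,2\sqrt{C_1},\sqrt{23/c_1}\}$. The constant $C_2$ is chosen below. Taking $C$ large in terms of $C_2$ ensures

$$J\ge720\Lambda\kappa,\qquad e^J\ge K(d+1)\ln(T/\delta).$$

**Short trajectories.** If $r_*>1$, let $\mu=\sum_kp_k\delta_{g_k}$. Given $g$, we have $\sqrt2y_L=\langle g,U\rangle+\langle g,\overline U\rangle+\zeta$, where $\zeta$ is independent of $U$ and has variance proxy $8$. By Lemma A.3, the statistic (3.4) is unbiased with second moment $e^{O(J)}$.

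**One round for long trajectories.** Suppose that $r\ge r_*$, that $\mathcal C$ consists of at most $K$ clipped centers, and that every $g_k$ is within $r$ of $\mathcal C$. This holds initially. For $c\in\mathcal C$, define

$$x_k=\frac{g_k-c}{\Lambda r},\qquad q_k=\mathbb P(\text{assigned to }c\mid g_k),\qquad\mu_c=\sum_{k:\|x_k\|\le1}p_kq_k\delta_{x_k}.$$

Lemma A.5 gives

$$q_k\le e^{-23J\|x_k\|^2}\quad\text{whenever }\|x_k\|>1. \tag{A.5}$$

The two halves are independent given $g_k$. By Lemma A.4, the statistic (3.3) therefore has mean $\sum_kp_kq_k\langle A,\tilde x_k^{\otimes j}\rangle$. Since $\|\tilde x_k\|^j\le e^{2J\|x_k\|^2}$, the terms outside the ball contribute at most $e^{-21J}\le\eta/2$.

Next apply Lemma A.4 to each block $A_I$, and use Minkowski's inequality. Since $\sqrt{C_1MQ/n}\le\Lambda r$, the second moment of (3.3) is at most

$$\sum_kp_kq_k(2+\|x_k\|)^{2M}\le9^M,$$

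where we used (A.5) and $M\le4J$.

By (A.5), a trajectory of $g_k$ is assigned to a center farther than $\Lambda r$ with probability at most $Ke^{-23J}\le1/2$. For some center $c$, the point $x_k$ is thus an atom of $\mu_c$ with mass at least $p/(2K)\ge e^{-2\kappa}$.

**Accuracy.** Suppose that all answers are valid and all decoder calls succeed. The points collected in a round are then within Hausdorff distance $\varepsilon=120\Lambda\kappa r/J$ of $\{g_k\}$. Two points more than $2\varepsilon$ apart cannot both lie within $\varepsilon$ of the same system. Pruning therefore finds a maximal separated subset, which is within Hausdorff distance $3\varepsilon\le r/2$ of $\{g_k\}$. Clipping increases no distance to a $g_k$, so the hypothesis of the next round holds.

The last round has $r=r_*$, and the short case is the same argument with $\Lambda r$ replaced by $1$. The final error is at most

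$$\frac{360\Lambda\kappa}J\min\{1,\sqrt{JQ/n}\}=O(\varepsilon_*).$$

**Resources.** There are at most $\log_2T+2$ rounds, and hence $e^{O(J)}$ queries and decoder calls. Divide $\delta$ equally among them. For a variable with second moment at most $V$, the median of means of $O(V\eta^{-2}\ln(2/\delta'))$ copies is within $\eta/2$ of the mean with probability $1-\delta'$. In total, at most $e^{C_2J}$ trajectories are needed for a universal $C_2$, and $e^{C_2J}\le N$.

Each query is a tensor product of two rows of $\Pi_{j-1}\otimes I$. It is evaluated on a product of vectors by applying $E_1',E_2',\dots$ in turn. For (3.4), the same recursion computes the coefficients of $t\mapsto\langle A,(1,tX)^{\otimes j}\rangle$. The running time is $e^{O(J)}\operatorname{poly}(T)$. ∎

### A.3 Lemmas for Estimating Local Moments

Throughout this section we condition on the system $g\in\mathcal G(L,Q)$.

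**Lemma A.2.** *The two halves are independent. In each half, (3.1) holds with i.i.d. standard complex Gaussian $U_s$. The vector $\zeta$ is independent of $(U_s)_s$ and has variance proxy $5Q$.*

*Proof.* The outputs used in a block involve only the inputs and noises of that block, so the blocks are independent. Split the inputs of each block into their $L$-periodic part $(u_a+u_{L+a})/2$ and a remainder. These are complementary orthogonal projections of a standard Gaussian vector, and hence independent. The periodic part of a complex block has i.i.d. standard complex Gaussian entries over one period.

On the periodic part the system acts by cyclic convolution, which the unitary Fourier transform diagonalizes. This gives (3.1). The rest of the output is $z$ plus the convolution of $g$ with the sum of $w$ and the remainder. Convolution has operator norm at most $\sqrt Q$, so this vector has variance proxy $3Q+2\le5Q$. Restriction and unitary maps preserve the bound. ∎

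**Lemma A.3.** *Let $U$ be a standard complex Gaussian vector, and let*

$$X=(\langle a,U\rangle+\langle b,\overline U\rangle+\zeta)\overline U,$$

*where $\zeta\in\mathbb C$ is fixed and $\|a\|,\|b\|\le\sigma$. For $r\ge1$ and every complex tensor $A$ of order $r$,*

$$\mathbb EX^{\otimes r}=r!\,a^{\otimes r},\qquad\mathbb E|\langle A,X^{\otimes r}\rangle|^2\le(108\sigma^2)^r\,r!^2\,e^{|\zeta|^2/(4\sigma^2)}\|A\|^2.$$

*Moreover, a random $\zeta\in\mathbb C^j$ with variance proxy $\sigma^2$ satisfies $\mathbb Ee^{\|\zeta\|^2/(4\sigma^2)}\le2^j$.*

*Proof.* Invariance under $U\mapsto e^{\mathrm i\vartheta}U$ and Wick's formula give

$$\mathbb E\langle h,X\rangle^r=\mathbb E\langle a,U\rangle^r\langle h,\overline U\rangle^r=r!\langle a,h\rangle^r$$

for every $h$. This determines the symmetric tensor $\mathbb EX^{\otimes r}$.

Let $P=\langle A,\overline U^{\otimes r}\rangle$, so that $\mathbb E|P|^2\le r!\|A\|^2$. The monomials in $\overline U$ stay orthogonal under the weight $|U_1|^{2r}$. If $\overline U_1$ has degree $i\le r$ in a monomial, the weight multiplies its squared norm by $(i+r)!/i!\le4^rr!$. By unitary invariance,

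$$\mathbb E|\langle a,U\rangle|^{2r}|P|^2\le(4\sigma^2)^rr!\,\mathbb E|P|^2,$$

and the same holds for $\langle b,\overline U\rangle$. Also $|\zeta|^{2r}\le(4\sigma^2)^rr!\,e^{|\zeta|^2/(4\sigma^2)}$. The inequality $|x_1+x_2+x_3|^{2r}\le9^r\sum_i|x_i|^{2r}$ now gives the second claim.

For the last claim, view $\zeta$ in $\mathbb R^{2j}$ and take an independent $Z\sim\mathcal N(0,I_{2j})$. Then

$$\mathbb Ee^{\|\zeta\|^2/(4\sigma^2)}=\mathbb Ee^{\langle Z,\zeta\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|Z\|^2/4}=2^j.\qquad∎$$

**Lemma A.4.** *Let $c$ be clipped and $\theta=\mathcal F(g-c)$. For every $I\subseteq[M]$ and every complex tensor $A$ of order $|I|$, the views (3.2) satisfy*

$$\mathbb E\bigotimes_{i\in I}v_i=\theta^{\otimes|I|},\qquad\mathbb E\Big|\Big\langle A,\bigotimes_{i\in I}v_i\Big\rangle\Big|^2\le\|A\|^2\Big(\|\theta\|+\sqrt{C_1MQ/n}\Big)^{2|I|}.$$

*As $\mathcal F$ is an isometry, the same holds for $\mathcal F^*v_i$ with $g-c$ in place of $\theta$.*

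*Proof.* **The random coefficients.** Fix $S\subseteq[M]$ with $|S|=r\ge1$, and write $\xi^S=\prod_{i\in S}\xi_{s,i}$. Given the support of $\xi_s$, this product has mean zero unless the support equals $S$. Hence

$$\mathbb E\xi^S=\frac1{2\cdot r!}\binom Mr^{-1}\cdot2\binom Mr=\frac1{r!}.$$

Given $R\ge r$, the support contains $S$ with probability at most $(R/M)^r$, and the magnitude is at most $2eM/R$. Therefore

$$\mathbb E\big[2^R(\xi^S)^2\big]\le\sum_{R\ge r}\frac{2^R}{2\cdot R!}\Big(\frac{4e^2M}R\Big)^r\le\frac{(CM)^r}{r!^2}. \tag{A.6}$$

**One sample.** Condition on $\zeta$, which makes the samples independent, and put $\sigma^2=5Q$. Note that $\|\check g_s-\check c_s\|\le\sigma$. Define

$$D_{s,S}=n^{-|S|/2}\xi^SX_s^{\otimes|S|}-\theta_s^{\otimes|S|}.$$

It has mean zero by Lemma A.3. At most $2^R$ of the products $\xi^S$ are nonzero. Bound a variance by the corresponding second moment, and apply the Cauchy–Schwarz inequality, (A.6) and Lemma A.3. For any tensors $(B_S)_{S\neq\emptyset}$ we obtain

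$$\mathbb E\Big[\Big|\sum_{S\ne\emptyset}\langle B_S,D_{s,S}\rangle\Big|^2\ \Big|\ \zeta\Big]\le e^{|\zeta_s|^2/(4\sigma^2)}\sum_{S\ne\emptyset}\alpha^{|S|}\|B_S\|^2,\qquad\alpha=\frac{CMQ}n. \tag{A.7}$$

The factors $r!^2$ have cancelled.

**All samples.** The blocks of $\bigotimes_{i\in I}v_i$ are indexed by maps $\pi:I\to[n]$. With factors placed in their positions, the block of $\pi$ is

$$\bigotimes_{s\in\pi(I)}\Big(\theta_s^{\otimes|\pi^{-1}(s)|}+D_{s,\pi^{-1}(s)}\Big).$$

Independence gives the formula for the mean.

Now expand each block. Let $H$ be the set of samples that contribute a factor $D$, and let $I_1=\pi^{-1}(H)$. Summing over the values of $\pi$ outside $I_1$ gives $\langle A,\bigotimes_iv_i\rangle=\sum_{I_1\subseteq I}\sum_HW_{I_1,H}$, where

$$W_{I_1,H}=\sum_{\pi:I_1\to H\text{ onto}}\Big\langle A_\pi,\ \bigotimes_{s\in H}D_{s,\pi^{-1}(s)}\otimes\theta_{-H}^{\otimes|I\setminus I_1|}\Big\rangle.$$

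Here $\theta_{-H}$ is $\theta$ with the blocks in $H$ set to zero, and $A_\pi$ is the slice of $A$ in which each position $i\in I_1$ is restricted to block $\pi(i)$.

Fix $I_1$. Given $\zeta$, terms with different $H$ are orthogonal, because some sample contributes a centered factor to only one of them. Inequality (A.7) dominates the covariance of $(D_{s,S})_S$ by a diagonal matrix, and tensor products preserve such domination. Thus

$$\mathbb E\big[|W_{I_1,H}|^2\mid\zeta\big]\le e^{\sum_{s\in H}|\zeta_s|^2/(4\sigma^2)}\,\alpha^{|I_1|}\,\|\theta\|^{2|I\setminus I_1|}\sum_{\pi:I_1\to H\text{ onto}}\|A_\pi\|^2.$$

By Lemmas A.2 and A.3, the exponential has mean at most $2^{|H|}\le2^{|I_1|}$. Summing over $H$ yields

$$\mathbb E\Big|\sum_HW_{I_1,H}\Big|^2\le(2\alpha)^{|I_1|}\|\theta\|^{2|I\setminus I_1|}\|A\|^2.$$

Minkowski's inequality over $I_1$ and the binomial theorem complete the proof. ∎

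**Lemma A.5.** *Let a list of clipped centers contain a point within $r$ of $g$. If $c$ is in the list and $\Delta=\|c-g\|\ge2r$, then the trajectory is assigned to $c$ with probability at most $\exp(-c_1n\Delta^2/Q)$.*

*Proof.* Let $c^\circ$ be the near center and $h=c-c^\circ$. Then $\|\check h_s\|^2\le4Q$ and $\sum_s\|\check h_s\|^2\le\frac94n\Delta^2$. Expanding the two squared distances shows that assignment to $c$ implies $\Xi_1+\Xi_2\ge\frac38n\Delta^2$, where

$$\Xi_1=\operatorname{Re}\sum_s\Big(\langle\check g_s,U_s\rangle\overline{\langle\check h_s,U_s\rangle}-\langle\check g_s,\overline{\check h_s}\rangle\Big),\qquad\Xi_2=\operatorname{Re}\sum_s\zeta_s\overline{\langle\check h_s,U_s\rangle}.$$

The terms of $\Xi_1$ are independent and centered, with subexponential norms $O(\sqrt Q\|\check h_s\|)$. For $\Xi_2$, Lemma A.2 gives

$$\mathbb E[e^{\lambda\Xi_2}\mid U]\le\exp\Big(\tfrac52Q\lambda^2\sum_s|\langle\check h_s,U_s\rangle|^2\Big),$$

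and the summands are independent exponential variables with means $\|\check h_s\|^2$. In both cases, $\mathbb Ee^{\lambda\Xi_i}\le e^{C\lambda^2Qn\Delta^2}$ for $0\le\lambda\le1/(CQ)$. Apply the Cauchy–Schwarz inequality and Chernoff's bound, with $\lambda$ a small constant multiple of $1/Q$. ∎

### A.4 Proof of Theorem 4.1(b)

**A line of resonant systems.** We use only the first input. Let $b=\lceil Q/2\rceil$, so that $b\le Q$ and $2b-1\le L$. With $\mathsf z$ the delay variable and $D(\mathsf z)=\sum_{0\le j<b}\mathsf z^j$, define responses $h_0,h_1$ by the transfer functions

$$H_0(\mathsf z)=\frac{\mathsf z}{\sqrt b}\sum_{0\le j<b}e^{-j/b}\mathsf z^j,\qquad H_1(\mathsf z)=\frac{\mathsf z\,D(\mathsf z)^2}{b^{3/2}}.$$

Both have norm at most $1$ and peak gain at most $\sqrt b$. Hence $g_\theta=(h_0+\theta h_1)/2$ lies in $\mathcal G(L,Q)$ for real $|\theta|\le1$. The $2b-1$ coefficients of $h_1$ sum to $\sqrt b$, so $\|h_1\|\ge1/\sqrt2$.

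The ratio

$$\frac{H_1}{H_0}=\frac{D(\mathsf z)^2(1-e^{-1/b}\mathsf z)}{b\,(1-e^{-1}\mathsf z^b)}$$

is analytic on the closed unit disk. On the circle, $|D(\mathsf z)(1-e^{-1/b}\mathsf z)|\le|1-\mathsf z^b|+1\le3$, so $|H_1/H_0|\le5|D|/b$. Its causal $T\times T$ Toeplitz matrix $F$ therefore satisfies

$$\|F\|_{\rm op}\le5,\qquad\|F\|^2\le25T/b\le50T/Q.$$

The output is obtained from $\mathsf y=(I+\theta F)(u+w)$ by convolving with $h_0/2$ and adding independent noise. This operation does not depend on $\theta$, so it suffices to bound distances between laws of $(u,\mathsf y)$.

**The likelihood at complex parameters.** With $\varphi$ the standard Gaussian density on $\mathbb R^T$, the density of $(u,\mathsf y)$ is

$$f_\theta=\varphi(u)\,\varphi\big((I+\theta F)^{-1}\mathsf y-u\big)\big/\det(I+\theta F).$$

It extends holomorphically to complex $|\theta|<1/5$. For $|\theta|\le1/20$, write $(I+\theta F)^{-1}=I+B_1+\mathrm iB_2$ with $B_1,B_2$ real, and set $B=B_2(I+B_1)^{-1}$. Then $\|B_i\|_{\rm op}\le1/3$, $\|B\|_{\rm op}\le1/2$ and $\|B\|\le2|\theta|\|F\|$.

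Use $|\varphi(x+\mathrm ix^\circ)|=\varphi(x)e^{\|x^\circ\|^2/2}$, integrate over $u$, and change variables to $(I+B_1)\mathsf y$. This gives

$$\int|f_\theta|=|\det(I+\mathrm iB)|\,\det(I-2B'B)^{-1/2}\le e^{\|B\|^2/2}\,e^{2\|B\|^2}\le e^{500|\theta|^2T/Q}. \tag{A.8}$$

The first determinant is bounded by Hadamard's inequality.

**Two mixing distributions.** Let $h=\lceil\ln N\rceil$ and $\gamma=\ln(1/(2p))/(3h)\le1/3$. Let $s_0,\dots,s_h$ be the Chebyshev extremal points of $[\gamma^2,1]$, and let $\lambda_i$ be the values at $0$ of their Lagrange polynomials. The $\lambda_i$ alternate in sign, so interpolating the Chebyshev polynomial gives

$$\Gamma:=\sum_i|\lambda_i|=\mathsf T_h\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^h\le e^{3\gamma h}=\frac1{2p}.$$

The signed measure

$$\tau=\frac1{1+\Gamma}\Big(\delta_0-\sum_i\frac{\lambda_i}2\big(\delta_{\sqrt{s_i}}+\delta_{-\sqrt{s_i}}\big)\Big)$$

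annihilates the polynomials of degree at most $2h+1$. Its positive and negative parts $\tau_\pm$ each have mass $1/2$, and $\tau(\{0\})\ge p$.

Let $P_\pm$ be $\tau_\pm$ plus half of the uniform law on the points $\pm\sqrt{s_i}$. These are probability measures. For $c_0\le1/12$ we have $4h+4\le12\ln N\le1/p$, so all their atoms have mass at least $p$. The point $0$ is an atom of $P_+$, while $P_-$ has no atom in $(-\gamma,\gamma)$.

**Indistinguishability.** Let $R=\min\{1/20,\sqrt{hQ/(2000T)}\}$, and map $x$ to $g_{Rx/2}$. This turns $P_\pm$ into two mixtures that satisfy our assumptions. By (A.8) and Cauchy's integral formula, the $j$-th Taylor coefficient of $f_\theta$ has $L^1$ norm at most $R^{-j}e^{h/4}$. The two laws of one trajectory are therefore at total variation distance at most

$$\frac12\sum_{j\ge2h+2}2^{-j}e^{h/4}\le\frac{e^{-h}}4\le\frac1{4N}.$$

For $N$ trajectories the distance is at most $1/4$. The two sets of systems are at Hausdorff distance at least $\gamma R/(4\sqrt2)$, which is at least a constant times $\varepsilon_*$. By Le Cam's two-point argument, any estimator errs by at least half this distance on one of the mixtures, with probability at least $3/8$. ∎

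**Comparable weights.** Split each atom into copies with weights in $[p,2p)$, and perturb the copies by arbitrarily small amounts. The lower bound then holds, with probability $1/3$, for mixtures of $\Theta(K)$ distinct systems with comparable weights.

**Designed inputs.** Take $y_t=\theta u_{t-1}+z_t$, with standard Gaussian $z_t$ and no process noise. Under any causal policy with $\sum_tu_t^2\le T$, the likelihood satisfies $|f_\theta|\le f_{\operatorname{Re}\theta}\,e^{|\theta|^2T/2}$. This replaces (A.8) for $Q=1$. The resulting bound for one trajectory is uniform over policies. Coupling one trajectory at a time, it therefore also covers policies that depend on earlier trajectories.

### A.5 Proof of Corollary 4.2

For the lower bound, take $Q=1$ in Section A.4. The responses are then supported at lag one, and a constant rescaling puts them in the class.

For the upper bound, scale the outputs by a constant so that $\sum_t\|g(t)\|\le1$ and $z_t$ has variance proxy at most $1$. Let $L=\lceil C_3\ln(NT)\rceil$, with $C_3$ large in terms of $(C_\rho,\rho)$. The responses truncated at lag $L$ lie in $\mathcal G(L,1)$.

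If $T\ge8L$, add independent $\mathcal N(0,1)$ noise to all outputs. Given the labels, inputs and original noises, truncation shifts the mean of a standard Gaussian vector. The expected squared norm of the shift is $O(NT\rho^{2L})$. The data are therefore within total variation distance $0.01$ of data from the truncated systems. Theorem 4.1(a) applies with $\delta=0.01$, after enlarging $C$ to absorb the powers of $L$.

If $T<8L$, then $T=O(\ln N)$. Run step 2 of Algorithm 1 with $L=T$. Its analysis uses only $y_T$, which involves no lag beyond $T$. It therefore estimates the first $T$ lags with error $O(\kappa/\ln N)$.

The omitted tails have norm $O(\rho^L)$ in the first case, and $O(\rho^T)=O(1/\ln N)$ in the second. Both are within the stated rate. ∎
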